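\documentclass[12pt]{article}

\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\iR}{\mathrm i\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\calW}{\mathcal W}
\newcommand{\calR}{\mathcal R}
\newcommand{\calE}{\mathcal E}
\newcommand{\calL}{\mathcal L}

\title{A sharp limit on generic identifiability in semiparametric zero-inflated cluster-weighted models with categorical covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-inflated negative binomial cluster-weighted models with distinct dispersions are identifiable for any number of components, even when all covariates are categorical. Park, McLachlan and Oh, who proved this, suggested replacing each negative binomial component by a Poisson mixture with an unspecified mixing distribution. We determine how many components can then be identified. Let the covariates have $N$ configurations, and let $K$ count all components, including the structural zero. If $K\le N$, a negative binomial model with distinct dispersions whose slopes avoid a finite union of proper subspaces is identifiable among all semiparametric models with at most $K$ components. If $K>N$, we construct an open set of negative binomial models in which the slopes of one component can be moved anywhere in a prescribed ball without changing the distribution of the data. The limit for generic identifiability is therefore exactly $N$, which is $2^p$ for $p$ binary covariates. In the identifiable case, if $K$ is known and no two reciprocal dispersions differ by one, a moment estimator over a compact parameter set recovers the slopes at the root-$n$ rate.
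\end{abstract}

\section{Introduction}\label{sec:intro}

Counts such as doctor visits or insurance claims are often recorded together with categorical characteristics of a heterogeneous population. A cluster-weighted model (CWM) describes such data by latent groups, each with its own covariate distribution and regression \citep{Gershenfeld1997,Ingrassia2015}. \citet{Park2026} introduce the zero-inflated negative binomial CWM (ZINBCWM), which has one structural-zero group and several negative binomial groups. With purely categorical covariates, they show that distinct dispersions make this model identifiable for any number of groups. They also propose to leave the gamma mixing distribution behind each negative binomial component unspecified, and they leave the identifiability and estimation theory of that extension open.

General identifiability results for regression mixtures with unspecified distributions rely on continuous covariates. \citet{HunterYoung2012} treat a common error density, \citet{Ma2021} allow a different density in each component, and \citet{OhLachosSeo2026} consider mixtures of experts with Gaussian scale-mixture errors. In all three, the covariate support contains an open set. The work closest to ours is that of \citet{KitamuraLaage2018}, who use the fact that a covariate multiplies the transform of each component by an exponential. One of their results for two components is based on three covariate values and on unequal decay of the two characteristic functions. Their treatment of more components differentiates with respect to a continuous covariate.

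Categorical covariates are known to cause difficulties. The sufficient condition of \citet{Hennig2000} for $m$ regressions is that the design cannot be covered by $m$ hyperplanes, but a design with a binary covariate is covered by two. Labels may then switch between configurations \citep{GrunLeisch2008}. If the covariates change only the mixing weights, unspecified components are in general only partially identified \citep{Henry2014}. A CWM has a further source of information, because its covariates follow a latent class model, which is generically identifiable when there are enough variables \citep{Allman2009}. However, a parameter count shows that $p$ binary covariates alone cannot generically identify more than $2^p/(p+1)$ classes.

We show that the exact limit is the number $N$ of covariate configurations: almost every ZINBCWM with $K$ components is identifiable among semiparametric models with at most $K$ components if and only if $K\le N$. With five binary covariates, for example, the limit is $32$ components, whereas the covariates alone support at most five. For $K>N$, we construct an open set of ZINBCWMs in which one regression can be replaced by any other with coefficients in a given ball. For $K\ge N+2$, every ZINBCWM has a continuum of semiparametric representations. The matching positive result needs generic slopes and a linear independence condition on the mixing distributions. For gamma distributions, this is precisely the distinct-dispersion condition of \citet{Park2026}. The covariate distributions need not be separated. Under a moment condition, and with $K$ known and a compact parameter set, we also obtain a root-$n$ estimator of the slopes and covariate parameters of the count components.

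Section~\ref{sec:background} collects the facts we need about Poisson mixtures and exponential polynomials. Section~\ref{sec:main} contains the model, the identifiability theorem, the counterexamples, and the estimator. Section~\ref{sec:discussion} discusses the assumptions and the remaining questions. The longer proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Mixed Poisson distributions}\label{sec:mixed}

Write $f_{\mathrm P}(y;\lambda)=e^{-\lambda}\lambda^y/y!$, so that $f_{\mathrm P}(y;0)=\delta_0(y)$ is the point mass at zero. A finite measure $\Lambda$ on $[0,\infty)$ is determined by the sequence $p(y)=\int f_{\mathrm P}(y;\lambda)\,d\Lambda(\lambda)$, because $\sum_y(1-s)^yp(y)$ is its Laplace transform for $0<s<1$.

For a distribution $G$ on $(0,\infty)$, let
\[
 M(z)=\int_0^\infty u^z\,dG(u).
\]
On the imaginary axis $\iR$, this is the characteristic function of $\log U$ for $U\sim G$, and so it determines $G$. If all moments of $G$ are finite, then $M$ is continuous for $\operatorname{Re}z\ge0$ and analytic for $\operatorname{Re}z>0$. The negative binomial distribution with mean $\lambda$ and dispersion $\alpha$ is the Poisson mixture whose mixing distribution is gamma with shape $r=1/\alpha$ and scale $e^a=\alpha\lambda$. In this case the transform and the density of $\log U$ are
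\begin{equation}\label{eq:gamma}
 M(z)=e^{az}\frac{\Gamma(r+z)}{\Gamma(r)},
 \qquad
 \psi(s)=\frac{\exp\{r(s-a)-e^{s-a}\}}{\Gamma(r)}.
\end{equation}

\subsection{Exponential polynomials}\label{sec:exp}

Let $\calR$ be the ring of finite sums $P(z)=\sum_i c_ie^{h_iz}$ with real $c_i$ and $h_i$, and let $\F$ be its field of fractions. Exponentials with distinct exponents are linearly independent. A nonzero $P\in\calR$ has isolated zeros, and $P(j)\sim ce^{hj}$ with $c\ne0$ as $j\to+\infty$. By considering a nonzero minor, we see that vectors in $\calR^N$ that are independent over $\F$ have independent values at every $z$ outside a discrete set, and at all large integers.

We say that $\eta\in\calR^N$ \emph{annihilates} a subspace $S\subseteq\F^N$ if $\eta^\top x=0$ for all $x\in S$. Since denominators can be cleared, $x\in\F^N$ belongs to $S$ if and only if $\eta^\top x=0$ for every such $\eta$.

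\section{Semiparametric zero-inflated cluster-weighted modeling}\label{sec:main}

\subsection{Model formulation}\label{sec:model}

Let the covariate vector $W$ take values in a set $\calW\subset\R^d$, $d\ge1$, that has $N$ points, contains $0$, and spans $\R^d$. Within a component, $W$ has the distribution
\[
 g(w;\gamma)=\frac{e^{\gamma^\top w}}{C(\gamma)},
 \qquad
 C(\gamma)=\sum_{w\in\calW}e^{\gamma^\top w},
 \qquad \gamma\in\R^d.
\]
In the main example, $\calW$ consists of all reference-coded dummy vectors of several categorical covariates, and $N$ is the product of their numbers of levels. Then $g$ is exactly the model of independent categorical covariates in \citet{Park2026}, and $\gamma$ contains the log odds against the reference levels. A general $\calW$ also allows interactions, ordinal scores, and impossible combinations of levels.

We label the structural-zero component by $0$ and the count components by $1,\ldots,m$, so that $K=m+1$. The semiparametric model is
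\begin{equation}\label{eq:model}
 p_\Theta(y,w)
 =\pi_0g(w;\gamma_0)\delta_0(y)
 +\sum_{k=1}^m\pi_kg(w;\gamma_k)
   \int_0^\infty f_{\mathrm P}\bigl(y;ue^{\beta_k^\top w}\bigr)\,dG_k(u).
\end{equation}
Here, the $\pi_k$ are positive and sum to one, $\beta_k\in\R^d$ is a slope vector, and $G_k$ is any distribution on $(0,\infty)$, with transform $M_k$. The intercept is absorbed into the scale of $G_k$. The ZINBCWM is the case in which each $G_k$ is gamma, with shape $r_k=1/\alpha_k$ and scale $e^{a_k}$.

We call $\Theta$ \emph{semiparametrically identifiable} if every $\Theta'$ in~\eqref{eq:model} with $K'\le K$ and $p_{\Theta'}=p_\Theta$ equals $\Theta$ up to a permutation of the count components. Nothing further is assumed about $\Theta'$. The bound on $K'$ is needed because a component can always be split.

Define
\[
 v(t)=(e^{w^\top t})_{w\in\calW},
 \qquad
 v_k(z)=v(\gamma_k+z\beta_k),
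 \qquad
 \kappa_k=\pi_k/C(\gamma_k),
\]
so that $v_k\in\calR^N$. For $h\in\R^d$, let $\partial_hv(t)=(h^\top w\,e^{w^\top t})_{w\in\calW}$ be the directional derivative, and write $\partial_hv_k(z)=\partial_hv(\gamma_k+z\beta_k)$. Two elementary facts will be used repeatedly.
\begin{enumerate}[label=(F\arabic*),leftmargin=3.8em]
\item For each $t\in\R^d$, the vector $v(t)$ and its $d$ partial derivatives are linearly independent, because $\calW$ contains $0$ and spans $\R^d$.
\item Any independent family of fewer than $N$ vectors in $\R^N$ can be enlarged by some $v(t)$. Indeed, the coordinates of $v$ are independent functions of $t$, so the vectors $v(t)$ span $\R^N$.
\end{enumerate}

For each $w$, the sequence $p_\Theta(\cdot,w)$ is a Poisson mixture with a finite mixing measure $\Lambda_w$. This measure has mass $\pi_0g(w;\gamma_0)$ at zero, and
\begin{equation}\label{eq:F}
 F(z):=\left(\int_{(0,\infty)}\lambda^z\,d\Lambda_w(\lambda)\right)_{w\in\calW}
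 =\sum_{k=1}^m\kappa_kM_k(z)v_k(z).
\end{equation}
By Section~\ref{sec:mixed},
\begin{equation}\label{eq:equiv}
 p_\Theta=p_{\Theta'}
 \quad\Longleftrightarrow\quad
 (\pi_0,\gamma_0)=(\pi_0',\gamma_0')\ \text{ and }\ F=F'\text{ on }\iR,
\end{equation}
where primes mark the quantities belonging to $\Theta'$.

\subsection{Identifiability}\label{sec:ident}

The plan is to recover the span of $v_1,\ldots,v_m$ over $\F$ from~\eqref{eq:F}, and then to recover the vectors from their span. The second step resembles the trisecant lemma of projective geometry \citep[see][]{ChiantiniCiliberto2002}. For categorical covariates, that lemma says that the span of $m$ general vectors $v(t_k)$ contains no other $v(t)$ when $m\le N-d-1$. For $m>N-d$, further vectors do occur. Our first lemma shows that, all the way up to $m=N-1$, their arguments cannot depend affinely on $t_1,\ldots,t_m$.

\begin{lemma}\label{lem:affine}
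Let $1\le m\le N-1$, and let $T:(\R^d)^m\to\R^d$ be affine. Suppose that $v(t_1),\ldots,v(t_m),v\{T(t)\}$ are linearly dependent for every $t=(t_1,\ldots,t_m)$. Then there is an index $k$ such that $T(t)=t_k$ for all $t$.
\end{lemma}

\begin{proof}
See Appendix~A.
\end{proof}

Affine maps are enough for our purpose, because an exponential polynomial can vanish identically only through linear relations among its exponents.

\begin{lemma}\label{lem:generic}
Let $1\le m\le N-1$. There is a finite union $\calE_m$ of proper linear subspaces of $(\R^d)^m$, depending only on $\calW$ and $m$ and empty when $m=1$, such that the following hold for all $\beta=(\beta_1,\ldots,\beta_m)\notin\calE_m$ and all $\gamma=(\gamma_1,\ldots,\gamma_m)$.
\begin{enumerate}[label=(\roman*)]
\item For every $k$ and every $h\ne0$, the vectors $v_1,\ldots,v_m,\partial_hv_k$ are independent over $\F$.
\item If $\gamma_*,\beta_*\in\R^d$ and $v(\gamma_*+z\beta_*)$ lies in the span of $v_1,\ldots,v_m$ over $\F$, then $(\gamma_*,\beta_*)=(\gamma_k,\beta_k)$ for some $k$.
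\end{enumerate}
\end{lemma}

\begin{proof}
For $m=1$, both statements follow by looking at the entry $w=0$. Let $m\ge2$. Given a finite set $\calL$ of linear forms on a real vector space and a point $x$, define
\[
 X(x)=\{t:L(t)=L'(t)\text{ for all }L,L'\in\calL\text{ with }L(x)=L'(x)\}.
\]
This subspace contains $x$, and only finitely many subspaces arise as $x$ varies. For any $D(t)=\sum_{L\in\calL}c_Le^{L(t)}$ and any $y$,
\begin{equation}\label{eq:principle}
 D(y+zx)=0\ \text{ for all }z\in\R
 \quad\Longrightarrow\quad
 D=0\ \text{ on }y+X(x).
\end{equation}
To see this, group the forms by the value of $L(x)$. The sum of $c_Le^{L(y)}$ over each group is zero, and the forms in a group agree on $X(x)$.

For (i), let $\calL$ consist of the forms $\sum_{l=1}^mu_l^\top t_l$ with $u_l\in\calW+\calW$, and put every proper subspace $X(x)$ into $\calE_m$. Then $X(\beta)$ is the whole space. The maximal minors of the matrix with columns $v(t_1),\ldots,v(t_m),\partial_hv(t_k)$ have the form $D(t)$. If (i) failed, they would vanish on the line $\gamma+z\beta$, and hence everywhere by~\eqref{eq:principle}. As $m+1\le N$, this contradicts (F1) and (F2).

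For (ii), let $\calL$ consist of the forms $\sum_{l=1}^{m+1}w_l^\top t_l$ on $(\R^d)^{m+1}$ with $w_l\in\calW$. Project each subspace $X(x)$ to the first $m$ blocks. Add to $\calE_m$ those projections that are proper subspaces, together with $\{0\}$. Now take $x=(\beta,\beta_*)$ and $y=(\gamma,\gamma_*)$. The projection of $X(x)$ contains $\beta\notin\calE_m$, so it is all of $(\R^d)^m$. Extend $\beta$ to a basis and lift each basis vector to $X(x)$, lifting $\beta$ to $x$. This gives a linear map $A$ whose graph lies in $X(x)$ and for which $A\beta=\beta_*$.

The graph of $T(t)=\gamma_*+A(t-\gamma)$ lies in $y+X(x)$. By~\eqref{eq:principle}, the maximal minors of the matrix with columns $v(t_1),\ldots,v(t_{m+1})$ vanish on this graph. Lemma~\ref{lem:affine} gives $T(t)=t_k$. Taking $t=\gamma+z\beta$ yields $\gamma_*+z\beta_*=\gamma_k+z\beta_k$ for all real $z$.
\end{proof}

For dummy variables, the subspaces in $\calE_m$ are defined by integer equations. Slopes whose $md$ coordinates are linearly independent over the rationals therefore lie outside $\calE_m$. Each result below states which of the following conditions it needs. They concern only the true parameter.

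\medskip
\noindent\textbf{Assumptions.}
\begin{enumerate}[label=(A\arabic*),leftmargin=3.8em,itemsep=5pt]
\item $1\le m\le N-1$, that is, $2\le K\le N$, and $(\beta_1,\ldots,\beta_m)\notin\calE_m$.
\item If $P_1,\ldots,P_m\in\calR$ and $\sum_kP_kM_k=0$ on $\iR$, then every $P_k$ is zero.
\item There is a constant $c$ with $M_k(j)\le e^{cj^2}$ for all $k$ and all integers $j\ge1$. Moreover, for all $k\ne l$, $h\in\R$, and $\epsilon\in\{-1,0,1\}$,
\begin{equation}\label{eq:growth}
 \left|\log\frac{M_k(j)}{M_l(j)}-hj-\epsilon\log j\right|\longrightarrow\infty
 \qquad\text{as }j\to\infty.
\end{equation}
\end{enumerate}

Condition (A2) requires no moments. It can be checked by comparing the growth of transforms, an idea that goes back to \citet{Teicher1963}.

\begin{lemma}\label{lem:growth}
\textup{(i)} If all $G_k$ have finite moments of every order and~\eqref{eq:growth} holds with $\epsilon=0$ for all $k\ne l$ and $h\in\R$, then (A2) holds.
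\textup{(ii)} Under (A3), if $P_k,\tilde P_k\in\calR$ and $\sum_k\{P_k(j)+j\tilde P_k(j)\}M_k(j)=0$ for all large integers $j$, then all $P_k$ and $\tilde P_k$ are zero.
\end{lemma}

\begin{proof}
In (ii), each term with a nonzero exponential polynomial has log modulus $\log M_k(j)+hj+\epsilon\log j+O(1)$ for some $h$ and some $\epsilon\in\{0,1\}$. The difference between any two of these tends to infinity in absolute value. This follows from~\eqref{eq:growth} for different components, and from the different values of $\epsilon$ for the same component. If there is any such term, then at each large $j$ one term exceeds all the others combined, a contradiction.

In (i), the function $\sum_kP_kM_k$ is analytic in the right half-plane and continuous up to its boundary. If it vanishes on $\iR$, it vanishes identically by the reflection principle. The preceding argument, with $\tilde P_k=0$, then applies at the integers.
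\end{proof}

For the ZINBCWM, \eqref{eq:gamma} gives
\[
 \log\frac{M_k(j)}{M_l(j)}=(a_k-a_l)j+(r_k-r_l)\log j+O(1),
\]
and $r_k=r_l$ gives $M_k(z)=e^{(a_k-a_l)z}M_l(z)$. Thus (A2) holds exactly when the dispersions are pairwise distinct, and (A3) holds when, in addition, $|1/\alpha_k-1/\alpha_l|\ne1$ for all $k,l$. Both conditions also hold for lognormal $G_k$ with pairwise distinct variances on the log scale.

The next lemma eliminates the unknown mixing distributions of a competing model.

\begin{lemma}\label{lem:span}
Assume (A1). Either assume (A2) and let $\mathcal Z=\iR$, or assume (A3) and let $\mathcal Z=\{1,2,\ldots\}$. Let $0\le m'\le m$ and $v_l'(z)=v(\gamma_l'+z\beta_l')$, $l=1,\ldots,m'$. If $F(z)$ is a linear combination of $v_1'(z),\ldots,v_{m'}'(z)$ at each $z\in\mathcal Z$, then $m'=m$ and the pairs $(\gamma_l',\beta_l')$ are a permutation of the pairs $(\gamma_k,\beta_k)$.
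\end{lemma}

\begin{proof}
Let $S$ and $S'$ be the spans over $\F$ of the $v_k$ and the $v_l'$. If $\eta\in\calR^N$ annihilates $S'$, then
\[
 \sum_{k=1}^m\kappa_k(\eta^\top v_k)M_k=\eta^\top F=0
 \qquad\text{on }\mathcal Z.
\]
By (A2) or Lemma~\ref{lem:growth}(ii), each $\eta^\top v_k$ is zero. Hence $S\subseteq S'$. Lemma~\ref{lem:generic}(i) gives $\dim S=m$, so $m'=m$, $S'=S$, and the $v_l'$ are distinct. By Lemma~\ref{lem:generic}(ii), each $(\gamma_l',\beta_l')$ is one of the pairs $(\gamma_k,\beta_k)$.
\end{proof}

\begin{theorem}\label{thm:ident}
Every $\Theta$ satisfying (A1) and (A2) is semiparametrically identifiable. In particular, this holds for every ZINBCWM with $2\le K\le N$, pairwise distinct dispersions, and slopes outside $\calE_{K-1}$.
\end{theorem}

\begin{proof}
Let $p_{\Theta'}=p_\Theta$ with $K'\le K$. By~\eqref{eq:equiv}, the structural-zero components agree and $F=F'$ on $\iR$. By Lemma~\ref{lem:span}, $m'=m$ and, after relabeling, $(\gamma_k',\beta_k')=(\gamma_k,\beta_k)$. Therefore
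\[
 \sum_{k=1}^m\{\kappa_kM_k(z)-\kappa_k'M_k'(z)\}v_k(z)=0,
 \qquad z\in\iR.
\]
The vectors $v_k(z)$ are independent outside a discrete set, so continuity gives $\kappa_kM_k=\kappa_k'M_k'$ on $\iR$. Taking $z=0$ yields $\pi_k=\pi_k'$, and then $G_k=G_k'$.
\end{proof}

The result extends to the mixed-type covariates of \citet{Park2026}. Suppose that component $k$ also has a nondegenerate Gaussian block $q\sim N(\mu_k,\Sigma_k)$ and Poisson covariates $x_j$ with means $\nu_{kj}>0$, with $q$, the $x_j$, and $W$ independent within the component. Add $b_{k,Q}^\top q+b_{k,D}^\top x$ to its linear predictor. We call $(\mu_k,\Sigma_k,\nu_k,b_{k,Q},b_{k,D})$ the \emph{profile} of count component $k$.

\begin{corollary}\label{cor:mixed}
In the model with mixed-type covariates, group the count components by profile. If each group satisfies (A1) and (A2), with $m$ the size of the group, then the parameter is semiparametrically identifiable.
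\end{corollary}

\begin{proof}
The mass of the mixing measure at zero again determines the structural-zero component. The transform~\eqref{eq:F} becomes $\sum_\sigma F_\sigma(z)H_\sigma(q,x;z)$, where $F_\sigma$ is the sum~\eqref{eq:F} over the components with profile $\sigma$ and, up to a positive constant,
\[
 H_\sigma(q,x;z)
 =\exp\bigl\{-\tfrac12q^\top\Sigma^{-1}q+(\Sigma^{-1}\mu+zb_Q)^\top q\bigr\}
  \prod_j\frac{(\nu_je^{zb_{D,j}})^{x_j}}{x_j!}.
\]
Consider the finitely many profiles in two representations of the same distribution. For $z\in\iR$ outside a discrete set, distinct profiles give distinct polynomials in the exponent or distinct bases in the product. Exponentials of distinct polynomials without constant term are linearly independent, as are distinct geometric sequences. Hence the $H_\sigma(\cdot,\cdot;z)$ are independent, and $F_\sigma=F_\sigma'$ on $\iR$ by continuity. By Lemma~\ref{lem:span}, the competing model has at least as many components of each profile as the true one. Since $K'\le K$, it has exactly as many, and the proof of Theorem~\ref{thm:ident} applies to each profile.
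\end{proof}

\subsection{Non-identifiability}\label{sec:nonident}

With $N$ count components, the vectors $v_k$ typically span $\F^N$, so their span carries no information. This alone does not give a counterexample. A change of basis in~\eqref{eq:F} divides by an exponential polynomial, and the resulting transforms need not belong to positive measures. Positivity is a real constraint here, since the density $\psi$ in~\eqref{eq:gamma} does not dominate any of its right shifts. The construction below arranges that the division produces only a bounded shift followed by left shifts with rapidly decreasing weights.

\begin{theorem}\label{thm:nonident}
Let $\calW$ be as in Section~\ref{sec:model}.
\begin{enumerate}[label=(\roman*)]
\item For every $m\ge N$ and $B>0$, there is a nonempty open set of ZINBCWM parameters with $m$ count components, all satisfying (A2) and (A3), with the following property. For every $\Theta$ in the set, every $m'$ with $N\le m'\le m$, and all $\gamma_*,\beta_*\in\R^d$ of norm at most $B$, there is a $\Theta'$ with $p_{\Theta'}=p_\Theta$ whose $m'$ count components have the parameters
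\[
 (\gamma_1,\beta_1),\ \ldots,\ (\gamma_{m'-1},\beta_{m'-1}),\ (\gamma_*,\beta_*).
\]
\item Every ZINBCWM with $m\ge N+1$ count components has a continuum of representations~\eqref{eq:model} with $m$ count components, no two of which differ only by a permutation.
\end{enumerate}
In both parts, the new mixing distributions have positive densities and finite moments of every order.
\end{theorem}

\begin{proof}
See Appendix~B.
\end{proof}

In part (i), the data cannot determine even the signs of the slopes of the last component, whatever the sample size. When $m>N$, they cannot determine the number of components either. Giving all count components one profile transfers these examples to mixed-type covariates, so the group size $N-1$ in Corollary~\ref{cor:mixed} cannot be increased.

\begin{corollary}\label{cor:sharp}
Let $K\ge2$. Lebesgue-almost every ZINBCWM of the form~\eqref{eq:model} with $K$ components is semiparametrically identifiable if and only if $K\le N$.
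\end{corollary}

\begin{proof}
For $K\le N$, the parameters excluded by Theorem~\ref{thm:ident} form a null set. For $K>N$, Theorem~\ref{thm:nonident}(i) with $m'=m$ gives a nonempty open set on which identifiability fails.
\end{proof}

\subsection{Estimation}\label{sec:estimation}

Let $(Y_i,W_i)$, $i=1,\ldots,n$, be a random sample from~\eqref{eq:model}, with $m$ known. Write $(y)_j=y(y-1)\cdots(y-j+1)$. A Poisson variable with mean $\lambda$ has $j$th factorial moment $\lambda^j$, so
\[
 \widehat F(j)=\left(\frac1n\sum_{i=1}^n(Y_i)_j\ind(W_i=w)\right)_{w\in\calW}
\]
is unbiased for $F(j)$ when $j\ge1$. The target is $\xi=(\gamma_k,\beta_k)_{k=1}^m$. For a candidate $\xi'$, let $\mathcal C_j(\xi')$ be the cone of nonnegative combinations of the vectors $v(\gamma_k'+j\beta_k')$, and put
\[
 Q(\xi';F)=\left[\sum_{j=1}^\infty e^{-j^3}\dist\{F(j),\mathcal C_j(\xi')\}^2\right]^{1/2}.
\]
Let $\widehat\xi$ be a measurable minimizer of $Q(\,\cdot\,;\widehat F)$ over a compact set $\Xi$. The terms with $j>\max_iY_i$ vanish, and each remaining term is a nonnegative least-squares problem. The criterion involves no model for the $G_k$. Let $\Delta(\xi',\xi)$ denote Euclidean distance, minimized over permutations of the components.

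\begin{theorem}\label{thm:rate}
Suppose that (A1) and (A3) hold and that $\xi\in\Xi$. There is a constant $C_{\Theta,\Xi}$ such that, for every $n$,
\[
 \E\,\Delta(\widehat\xi,\xi)^2\le C_{\Theta,\Xi}/n.
\]
\end{theorem}

\begin{proof}
See Appendix~C.
\end{proof}

For gamma distributions, (A3) excludes shapes that differ by one. The same difference is involved in the failures of first-order identifiability found by \citet{HoNguyen2016} for gamma mixtures and by \citet{Do2022} for negative binomial regression mixtures.

\section{Discussion}\label{sec:discussion}

With categorical covariates, the identifiability theorem of \citet{Park2026} covers two different situations. For $K\le N$, the negative binomial assumption is generically unnecessary, since the components are determined even when the mixing distributions are unrestricted. For $K>N$, there is an open set of models in which the regression coefficients are determined only because of that assumption.

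Neither side condition in Theorem~\ref{thm:ident} can simply be omitted. Take one categorical covariate with at least three levels and $m=2$. If the count components share $\pi_k$, $\gamma_k$, and $G_k$, exchanging their slopes at one level leaves the distribution unchanged, as in \citet{GrunLeisch2008}. Thus generic slopes do not suffice without (A2). Conversely, let $\beta_1=\beta_2$, and take gamma distributions with $r_1<r_2$ and $a_1>a_2$, so that (A2) holds. For small $\varepsilon>0$, the measure $\kappa_1G_1-\varepsilon G_2$ is positive, and
\[
 F=(\kappa_1M_1-\varepsilon M_2)v_1+M_2(\kappa_2v_2+\varepsilon v_1)
\]
is another representation, because the distribution of a single categorical covariate is unrestricted. This is the ambiguity described by \citet{Henry2014}.

The proof of Theorem~\ref{thm:ident} uses the Poisson kernel only to recover $F$. It therefore also applies to mixtures of linear regressions with component-specific error distributions, where $F$ is the vector of conditional characteristic functions and $\gamma_k=0$. Under (A2) and for generic slopes, any affinely spanning design with at least $m+1$ points identifies $m$ such regressions among models with at most $m$ components.

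Some questions remain. The open set in Theorem~\ref{thm:nonident}(i) gives small weights to the replaced components, and we have not described all the identifiable parameters when $K=N+1$. Theorem~\ref{thm:rate} gives no rate for the mixing proportions or the $G_k$, and its constant depends on the true parameter. Its weights were chosen for the proof, and an efficient estimator would be a useful next step.

\clearpage

\section*{Appendix A: Proof of Lemma \ref{lem:affine}}

Suppose first that $d=1$. By Rolle's theorem and induction, a nonzero real combination of $N$ distinct real exponentials has at most $N-1$ real zeros. The vectors $v(t)$ at any $N$ or fewer distinct points are therefore independent. It follows that $\prod_k\{T(t)-t_k\}=0$ whenever the $t_k$ are distinct, and so one factor vanishes identically.

Now let $d\ge2$, and argue by induction on $m$. If $m=1$, then $v\{T(t_1)\}$ is a multiple of $v(t_1)$. The entry $w=0$ shows that the two vectors are equal, and $T(t_1)=t_1$ because $\calW$ spans $\R^d$.

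Let $m\ge2$. We let two of the points collide from two different directions. Let $h_1,h_2\in\R^d$ be independent. By (F1), (F2), and $m+1\le N$, the vectors
\[
 v(t_2),\ \ldots,\ v(t_m),\ \partial_{h_1}v(t_2),\ \partial_{h_2}v(t_2)
\]
are independent for some $(t_2,\ldots,t_m)$. Since minors are analytic, they are independent on a dense set. Fix a point of this set, and let $V$ be the span of $v(t_2),\ldots,v(t_m)$. In the hypothesis, take $t_1=t_2+sh_i$, replace $v(t_1)$ by $\{v(t_1)-v(t_2)\}/s$, and let $s\to0$. Linear dependence is preserved in the limit, so
\[
 v\{T(t_2,t_2,t_3,\ldots,t_m)\}\in V+\R\,\partial_{h_i}v(t_2),
 \qquad i=1,2.
\]
These two spaces intersect in $V$. By continuity, the restriction of $T$ to $t_1=t_2$ satisfies the hypothesis of the lemma with $m-1$ points. By induction, this restriction is one of its arguments. The same holds for any other pair of indices.

Write $T(t)=c+\sum_kA_kt_k$. The restriction to $t_1=t_2$ shows that $c=0$ and $\sum_kA_k=I$. If $m\ge3$, then for each $k$ we can merge a pair not containing $k$, which shows that $A_k\in\{0,I\}$. Exactly one $A_k$ is then $I$, as required.

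It remains to treat $m=2$, where $T(t)=At_1+(I-A)t_2$. Take $t_2=0$ and $t_1=u\ne0$. Then $v(Au)$ is a combination of the independent vectors $v(u)$ and $v(0)$, and the entry $w=0$ shows that the coefficients sum to one. Thus, for some scalar $\lambda(u)$,
\[
 e^{w^\top Au}-1=\lambda(u)(e^{w^\top u}-1),
 \qquad w\in\calW.
\]
In particular, $w^\top u=0$ implies $w^\top Au=0$. Hence each nonzero $w\in\calW$ satisfies $A^\top w=\theta_ww$ for some scalar $\theta_w$. Choose a basis of $\R^d$ from $\calW$, and let $w,w'$ be two of its members. The numbers $s=w^\top u$ and $s'=w'^\top u$ can be varied independently, and
\[
 \frac{e^{\theta_ws}-1}{e^s-1}=\frac{e^{\theta_{w'}s'}-1}{e^{s'}-1},
 \qquad s,s'\ne0.
\]
Both sides therefore equal a constant $\lambda$. Differentiating $e^{\theta s}-1=\lambda(e^s-1)$ once and twice at zero gives $\theta=\lambda=\theta^2$. So $\theta_w=\theta_{w'}\in\{0,1\}$ for every two basis vectors, and $A$ is $0$ or $I$.

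\section*{Appendix B: Proof of Theorem \ref{thm:nonident}}

For an integrable function $\varphi$ on $\R$ and $z\in\iR$, write $\widetilde\varphi(z)=\int e^{zs}\varphi(s)\,ds$. Let $\psi_k$ be the density in~\eqref{eq:gamma} for component $k$, so that $\widetilde\psi_k=M_k$. To construct $\Theta'$, it suffices to find positive integrable functions $\varphi_k$ with
\begin{equation}\label{eq:target}
 \sum_{k=1}^{m'}\widetilde\varphi_k(z)\,v(\gamma_k'+z\beta_k')=F(z),
 \qquad z\in\iR.
\end{equation}
Indeed, keep the structural-zero component, put $\pi_k'=C(\gamma_k')\int\varphi_k$, and let $G_k'$ be the distribution whose density on the log scale is proportional to $\varphi_k$. Setting $z=0$ in~\eqref{eq:target} and summing over $w$ shows that the weights still sum to one. Then $p_{\Theta'}=p_\Theta$ by~\eqref{eq:equiv}.

We use countable sums $P(z)=\sum_ic_ie^{h_iz}$ with real coefficients, real exponents bounded above, and
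\[
 \|P\|:=\sum_i|c_i|e^{-2h_i}<\infty.
\]
Such sums satisfy $\sum_i|c_i|<\infty$, and the norm is submultiplicative. Put $(P*\varphi)(s)=\sum_ic_i\varphi(s-h_i)$, which has transform $P\widetilde\varphi$. If $r_l\le2$ and $h\le0$, then~\eqref{eq:gamma} gives $\psi_l(s-h)\le e^{-2h}\psi_l(s)$. Consequently, if all exponents of $P$ are at most $H$,
\begin{equation}\label{eq:shift}
 |(P*\psi_l)(s)|\le e^{2H}\|P\|\,\psi_l(s-H).
\end{equation}

To prove (i), we first choose the slopes and covariate parameters so that one term dominates a determinant. Take $u\in\R^d$ such that the values $u^\top w$ are distinct, and number the configurations so that $u^\top w_1>\cdots>u^\top w_N$. By the rearrangement inequality, there is a $\delta>0$ such that every permutation $\tau$ other than the identity satisfies
\[
 \sum_{k=1}^N(N-k)\,u^\top(w_{\tau(k)}-w_k)\le-\delta.
\]
For a constant $L>0$, put $\beta_k^\circ=L\max(N-k,0)\,u$, and require
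\begin{equation}\label{eq:open1}
 \|\beta_k-\beta_k^\circ\|<B,
 \qquad
 \|\gamma_k-3\beta_k^\circ\|<B,
 \qquad k=1,\ldots,m.
\end{equation}
Let $v_*(z)=v(\gamma_*+z\beta_*)$. For $l\in\{N,\ldots,m\}\cup\{*\}$, let $D_l=\det(v_1,\ldots,v_{N-1},v_l)$, with rows in the order $w_1,\ldots,w_N$. Factoring out the diagonal term gives
\[
 D_l(z)=A_le^{b_lz}\{1+R_l(z)\},
 \qquad A_l>0.
\]
Here, $R_l$ is a sum of $N!-1$ terms $\pm e^{c+hz}$. With $C_0=NB\diam\calW$, each of them satisfies
\[
 h\le-L\delta+C_0,
 \qquad
 c-2h\le-L\delta+3C_0.
\]
The second bound uses $\|\gamma_k-2\beta_k-\beta_k^\circ\|\le3B$, which also holds for the index $*$ with $\beta_*^\circ=0$. Fix $L$ so large that $N!\,e^{-L\delta+3C_0}\le1/4$. Then $R_l$ has negative exponents and $\|R_l\|\le1/4$.

The geometric series for $(1+R_*)^{-1}$ has nonpositive exponents and norm at most $4/3$. In particular, $D_*$ does not vanish on $\iR$. For $N\le l\le m$, Cramer's rule gives
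\begin{equation}\label{eq:cramer}
 v_l=P_{l*}v_*+\sum_{k=1}^{N-1}P_{lk}v_k,
 \qquad
 P_{l*}=\frac{A_l}{A_*}e^{(b_l-b_*)z}\left(1+\frac{R_l-R_*}{1+R_*}\right).
\end{equation}
The last fraction has nonpositive exponents and norm at most $2/3$. By~\eqref{eq:shift} with $H=0$, the function $P_{l*}*\psi_l$ lies between $1/3$ and $5/3$ times $(A_l/A_*)\psi_l(\cdot-b_l+b_*)$, and so it is positive. Each $P_{lk}$ is a determinant divided by $D_*$, and all parameters in these determinants range over bounded sets. Hence there is a constant $H$, depending only on $\calW$, $u$, $B$, and $L$, that bounds both the exponents and the norm of every $P_{lk}$ from above.

Next we choose the gamma distributions so that the first $N-1$ components have the heavier tails at both ends. Require the shapes to be pairwise distinct, with
\begin{equation}\label{eq:open2}
\begin{aligned}
 &1<r_k<\tfrac32, &&0<a_k<1, &&1\le k<N,\\
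 &\tfrac32<r_l<2, &&-2<a_l+H<-1, &&N\le l\le m.
\end{aligned}
\end{equation}
No two shapes differ by one, so (A2) and (A3) hold. For $k<N\le l$, we have $0<r_l-r_k<1$ and $e^{-a_l-H}-e^{-a_k}>1$. Therefore
\[
 \frac{\psi_l(s-H)}{\psi_k(s)}\le C_1\exp\{\max(s,0)-e^s\}\le C_1
\]
for an absolute constant $C_1$. By~\eqref{eq:shift}, $|P_{lk}*\psi_l|\le C_2\psi_k$, where $C_2=C_1He^{2H}$.

Finally, require
\begin{equation}\label{eq:open3}
 2C_2\sum_{l=N}^m\kappa_l<\min_{1\le k<N}\kappa_k.
\end{equation}
Conditions \eqref{eq:open1}, \eqref{eq:open2}, and~\eqref{eq:open3} define an open set of ZINBCWM parameters that does not depend on $(\gamma_*,\beta_*)$ or $m'$. It is nonempty, since $\pi_N,\ldots,\pi_m$ can be taken small. For $\Theta$ in this set, define
\[
 \varphi_k=
 \begin{cases}
  \kappa_k\psi_k+\sum_{l=m'}^m\kappa_lP_{lk}*\psi_l, & 1\le k<N,\\[3pt]
  \kappa_k\psi_k, & N\le k<m',\\[3pt]
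  \sum_{l=m'}^m\kappa_lP_{l*}*\psi_l, & k=m'.
 \end{cases}
\]
For $k<N$, the function $\varphi_k$ lies between $\kappa_k\psi_k/2$ and $3\kappa_k\psi_k/2$. Thus every $\varphi_k$ is positive and is bounded by a finite combination of shifts of the $\psi_l$, which makes all moments of $G_k'$ finite. Substituting~\eqref{eq:cramer} for $l=m',\ldots,m$ into~\eqref{eq:F} gives~\eqref{eq:target} with the stated parameters. This proves (i).

For (ii), the $m>N$ vectors $v_k$ are dependent over $\F$, so $\sum_kP_kv_k=0$ for some $P_k\in\calR$ that are not all zero. Let $\chi$ be a nonzero continuous function with compact support, and put
\[
 \varphi_k=\kappa_k\psi_k+\varepsilon P_k*\chi.
\]
The perturbations are bounded and compactly supported, and the $\psi_k$ are positive and continuous. For small $|\varepsilon|$, the $\varphi_k$ are therefore positive, give finite moments, and satisfy~\eqref{eq:target} with the original $(\gamma_k,\beta_k)$. If $P_k\ne0$, then $P_k*\chi\ne0$, because its transform is a product of nonzero entire functions. Different values of $\varepsilon$ thus give different parameter collections, and only finitely many of them are permutations of any given one.

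\section*{Appendix C: Proof of Theorem \ref{thm:rate}}

Every vector $v(t)$ has entry one at $w=0$. The coefficients of a point of $\mathcal C_j(\xi')$ are therefore bounded by its norm. Since projection onto a closed convex cone does not increase the norm, each distance in $Q$ is a minimum over a fixed compact set of coefficients. It is thus continuous in $\xi'$, and a measurable minimizer $\widehat\xi$ exists.

Let $e_n^2=\sum_{j\ge1}e^{-j^3}\|\widehat F(j)-F(j)\|^2$. For a Poisson variable with mean $\lambda$,
\[
 \E\{(Y)_j^2\mid\lambda\}
 =\sum_{i=0}^j\binom ji^2i!\,\lambda^{2j-i}
 \le\lambda^j(\lambda+j)^j
 \le4^j(\lambda^{2j}+j^{2j}).
\]
By (A3), $\E\{(Y)_j^2\}\le e^{c'j^2}$ for some $c'$. Hence
\[
 \E e_n^2\le\frac1n\sum_{j\ge1}e^{-j^3+c'j^2}=O(1/n).
\]
Distance to a set is $1$-Lipschitz and $Q(\xi;F)=0$, so
\[
 Q(\widehat\xi;F)\le Q(\widehat\xi;\widehat F)+e_n\le Q(\xi;\widehat F)+e_n\le2e_n.
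\]
It remains to find $c_0>0$ such that
\begin{equation}\label{eq:inverse}
 Q(\xi';F)\ge c_0\,\Delta(\xi',\xi),
 \qquad \xi'\in\Xi.
\end{equation}
We use the compactness argument that is standard for such bounds \citep{Chen1995,Do2022}.

If~\eqref{eq:inverse} fails, there are $\xi^{(i)}\in\Xi$ with $\Delta_i:=\Delta(\xi^{(i)},\xi)>0$ and $Q(\xi^{(i)};F)/\Delta_i\to0$. For each fixed $j$, there are then coefficients $c_{kj}^{(i)}\ge0$, bounded in $i$, such that
\begin{equation}\label{eq:approx}
 \sum_{k=1}^mc_{kj}^{(i)}\,v\bigl(\gamma_k^{(i)}+j\beta_k^{(i)}\bigr)-F(j)=o(\Delta_i).
\end{equation}
Pass to a subsequence along which $\xi^{(i)}\to\xi^*$. As the $\Delta_i$ are bounded, $F(j)\in\mathcal C_j(\xi^*)$ for every $j$. By Lemma~\ref{lem:span}, $\xi^*$ is a permutation of $\xi$. After relabeling, $\xi^{(i)}\to\xi$. The components of $\xi$ are distinct, so $\Delta_i=\|\xi^{(i)}-\xi\|$ for large $i$. Along a further subsequence, $(\xi^{(i)}-\xi)/\Delta_i$ converges to a unit vector $(u_k,h_k)_{k=1}^m$.

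For all large $j$, the vectors $v_k(j)$ are independent, and~\eqref{eq:approx} gives $c_{kj}^{(i)}\to\kappa_kM_k(j)$. Let $S$ be the span of the $v_k$ over $\F$, and let $\eta\in\calR^N$ annihilate $S$. Then $\eta(j)^\top v_k(j)=0$ and $\eta(j)^\top F(j)=0$. Multiplying~\eqref{eq:approx} by $\eta(j)^\top/\Delta_i$ and letting $i\to\infty$ gives
\[
 \sum_{k=1}^m\kappa_kM_k(j)
 \bigl\{\eta(j)^\top\partial_{u_k}v_k(j)+j\,\eta(j)^\top\partial_{h_k}v_k(j)\bigr\}=0
\]
for all large $j$. By Lemma~\ref{lem:growth}(ii), $\eta^\top\partial_{u_k}v_k$ and $\eta^\top\partial_{h_k}v_k$ are zero for every $k$. Since $\eta$ was arbitrary, $\partial_{u_k}v_k$ and $\partial_{h_k}v_k$ belong to $S$. Lemma~\ref{lem:generic}(i) then gives $u_k=h_k=0$ for every $k$, which is impossible for a unit vector. This proves~\eqref{eq:inverse}, and $\E\,\Delta(\widehat\xi,\xi)^2\le4c_0^{-2}\E e_n^2=O(1/n)$.

\end{document}
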